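# Multiprocessor Scheduling with Rejection and Unknown Processing Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multiprocessor scheduling with rejection when the processing time of a job can be learned only by running the job to its end. There are $m$ identical machines, and a job may be rejected at any moment before it completes. The cost is the makespan, including the time wasted on rejected jobs, plus the penalties of the rejected jobs. All results concern deterministic algorithms.

Our main result is the exact competitive ratio, for every $m$, when the jobs are taken from a list in the given order and each shows its penalty when it is taken. The ratio is $2$ for one machine, $5/2$ for two machines, and $1+\phi\approx2.618$ for three, four and five machines, where $\phi$ is the golden ratio. For larger $m$ it is given by a cubic equation and increases to $1+2\cos(\pi/7)\approx2.802$. Bounded lookahead does not improve these values, even when combined with preemption.

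We also determine the effect of knowing less or more about the penalties. If they are hidden too, and the scheduler can only raise prices at which jobs withdraw, we achieve the ratio $3-\frac1m$ and show that no constant below $3$ works for all $m$. If all penalties are known in advance and preemptive processor sharing is allowed, the optimal ratio is $2$ for every $m$.

## 1 Introduction

In *Multiprocessor Scheduling with Rejection* (MSR), introduced by Bartal, Leonardi, Marchetti-Spaccamela, Sgall and Stougie [2], every job has a processing time and a penalty. The scheduler either runs the job on one of $m$ identical machines or pays the penalty, and minimizes the makespan plus the penalties paid. For jobs presented one by one, they show that the best deterministic competitive ratio valid for all $m$ is $1+\phi$, where $\phi=(1+\sqrt5)/2$.

Their algorithm hands the accepted jobs to Graham's *list scheduling* [6]. A well-known virtue of list scheduling is that it needs no processing times: a machine that falls idle simply takes the next job from the list. The rejection rules of [2] lose this virtue, since both compare a penalty with a processing time. We ask how well one can schedule with rejection if, like list scheduling, one never sees a processing time in advance.

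For the question to make sense, the scheduler must be allowed to give up a job that it has started. Otherwise a single job, which may be very short or very long, rules out any finite ratio. We thus arrive at the following *list model*. A free machine takes the next job from the list, and the scheduler learns its penalty. The job runs until it completes or the scheduler rejects it. In the latter case the penalty is paid and the time spent is lost. The cost is compared with the optimum of the off-line MSR problem, which may run the jobs in any order. The scheduler knows less than in [2] but may decide later, so neither model is a special case of the other.

For a single job this is the ski rental problem [7]. With many jobs a new difficulty appears. Suppose that the scheduler has tried and rejected many cheap jobs. It cannot tell whether they were about to finish or were hopelessly long. Now one more job arrives and runs while the other machines are idle. An off-line solution that accepts this job can fill those machines with the cheap jobs at no cost. Hence the right moment to give up the last job depends on the patience shown to the earlier ones, which had to be chosen before its penalty was known.

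Our main result is the optimal deterministic competitive ratio $c_m$ in the list model for every $m$.

| $m$ | 1 | 2 | 3, 4, 5 | 6 | 7 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $c_m$ | $2$ | $5/2$ | $1+\phi\approx2.618$ | $\approx2.641$ | $\approx2.664$ | $\approx2.705$ | $1+2\cos\frac\pi7\approx2.802$ |

For $m\ge6$ and $\gamma=1-\frac1m$, the number $c_m-1$ is the unique root larger than $1$ of
$$a^3-\gamma a^2-(1+\gamma)a+\gamma=0. \tag{1}$$
For an arbitrary number of machines, the role of the golden ratio $2\cos(\pi/5)$ is therefore taken by $2\cos(\pi/7)$. The algorithms use list scheduling and never preempt. The lower bounds hold even if the scheduler sees any fixed number of jobs at a time and may preempt and restart them.

Next we ask how much has to be known about the penalties. Suppose that they are private: the scheduler quotes a rising price to each job, and the job withdraws when the price reaches its penalty. We give a $(3-\frac1m)$-competitive algorithm of this kind, which is told neither of the two numbers that describe a job. We also show that the best deterministic ratio in this setting tends to $3$ as $m$ grows. At the other extreme, suppose that all penalties are known at the start and that preemptive processor sharing is allowed. Then the optimal deterministic ratio is $2$ for every $m$, the same as for a single job.

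These results may be compared with what is known when only one of the two difficulties is present. Without rejection, Shmoys, Wein and Williamson [12] proved that the ratio $2-\frac1m$ of list scheduling is optimal for deterministic algorithms that do not know the processing times; see also [9] for this *non-clairvoyant* setting. With rejection and known processing times, [2] gives tight bounds for two machines and for arbitrary $m$. The case of three machines was settled recently by Yang and Tan, as reported in [1], where predictions are added to the problem. Seiden [11] studied the preemptive version. Jobs may be rejected after having been accepted in the withdrawal model of Epstein and Zebedat-Haider [5], and in work on flow time with a rejection budget [8]. Processing times are known in all these models with rejection, and we know of no published bounds for MSR on parallel machines without this assumption.

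Several ingredients are borrowed. Comparing the penalty of a job with its processing time divided by $m$ is the first rule of [2], which we turn into a time-out. Equal cost shares, from which participants drop out, go back to Moulin and Shenker [10]; see [4] for cost sharing of the makespan with known processing times. The processing rates in Section 5 are those of the weighted equipartition rule of Beaumont et al. [3], with the penalties as weights.

Section 3 contains the algorithms for the list model and Section 4 the lower bounds. Section 5 treats penalties known in advance.

## 2 Notation

An instance consists of $m$ machines and a finite list $J$ of jobs, all present at time $0$. Job $j$ has *processing time* (or *length*) $p_j>0$, *penalty* $w_j>0$, and *load* $p_j/m$. For $X\subseteq J$ we write $W(X)=\sum_{j\in X}w_j$ and $M(X)=\sum_{j\in X}p_j/m$. Throughout, $\gamma=1-\frac1m$ and $x^+=\max(x,0)$.

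A job *leaves* when it is completed or rejected, and the *makespan* of an on-line algorithm is the time at which the last job leaves. The cost $Z^{ON}$ is the makespan plus the penalties of the rejected jobs. On-line algorithms are deterministic and learn $p_j$ only when $j$ completes. A job that completes at the moment when it is due to be rejected counts as completed.

A *list algorithm* works as described in the introduction. It learns that the list is exhausted when a free machine finds no job. More generally, an algorithm has *window* $k$ if it sees only the first $k$ jobs of the list that have not left, and may run, preempt, restart or reject any of them. Every list algorithm has window $m$.

A *price algorithm* does not see penalties. It may quote a non-decreasing price to each job that it sees, and job $j$ withdraws, which counts as a rejection, once its price reaches $w_j$. The algorithm may also reject jobs outright. Prices do not enter the cost.

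We fix an optimal off-line solution. It accepts the set $A^{OPT}$, rejects the set $R^{OPT}$, and has makespan $C^{OPT}$. Its longest accepted job has length $T^{OPT}$, which is $0$ if no job is accepted. Then
$$Z^{OPT}=C^{OPT}+W(R^{OPT}),\qquad C^{OPT}\ge\max\{T^{OPT},\,M(A^{OPT})\}. \tag{2}$$
An algorithm is *$c$-competitive* if $Z^{ON}\le c\,Z^{OPT}$ on all instances. Our upper bounds use only (2), so they also hold against a preemptive optimum. The off-line solutions in our lower bounds are non-preemptive.

## 3 Scheduling from a list

We first give an algorithm that is optimal for three or more machines. We then give a simpler one that needs no penalties and is optimal for one and two machines. The matching lower bounds are in Section 4.2.

### 3.1 Three or more machines

While the list lasts, each job gets a time-out proportional to its penalty. When the list runs out, the time-outs are cancelled, and the remaining jobs run until a common stopping time. This time is chosen with the help of a function $h$. As we will see, $h(s)$ is a lower bound on the cost of any solution that accepts a job with at least $s$ units of work left at the end of the first phase.

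**Algorithm TS($\beta,c$)** (TIME-OUT-AND-STOP)

(i) Use list scheduling, and reject job $j$ when it has run for time $\beta m w_j$. Continue until the first time $t_0$ at which a free machine finds the list empty.

(ii) Let $q_j$ be the processing that job $j$ has received by time $t_0$, and let $r_j=w_j-q_j/(\beta m)\ge0$ be its *residual penalty*. Put
$$K=\Big(1+\frac1\beta\Big)t_0,\qquad h(s)=s+\frac{(t_0-\gamma s)^+}{\beta}.$$

(iii) Let the remaining jobs run without time-outs. Let $u(s)$ be the total residual penalty of those that have not completed by time $t_0+s$. Reject all of them at the first $s\ge0$ for which
$$K+s+u(s)\le c\,h(s). \tag{3}$$

Write $a=c-1$. We will prove that the algorithm is $c$-competitive whenever
$$1\le\beta\le a-\frac1a,\qquad a\ge\gamma\Big(1+\frac1\beta\Big). \tag{4}$$

For given $a$ it is best to take $\beta=a-1/a$, and then $\beta\ge1$ means $a\ge\phi$. For $m\ge3$ we therefore let $a_m$ be the least $a\ge\phi$ with
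$$a\ge\gamma\Big(1+\frac1{a-1/a}\Big), \tag{5}$$
and we put $\beta_m=a_m-1/a_m$ and $c_m=1+a_m$.

The right-hand side of (5) is decreasing for $a>1$ and equals $2\gamma$ at $a=\phi$. For $m=3,4,5$ we have $2\gamma\le8/5<\phi$, so $a_m=\phi$ and $\beta_m=1$. For $m\ge6$ we have $2\gamma\ge5/3>\phi$, so (5) holds with equality, which is equation (1). As $m$ grows, $a_m$ increases to the largest root of $a^3-a^2-2a+1$, namely $2\cos(\pi/7)$. We will also need that
$$a_m\le1+\gamma\qquad(m\ge3). \tag{6}$$
For $m\le5$ this follows from $\phi<5/3$. For $m\ge6$ it follows from $a_m=\gamma+\gamma/\beta_m$ and $\beta_m\ge1$.

**Theorem 1** *If $m\ge2$ and $\beta$ and $a=c-1$ satisfy (4), then* **TS**$(\beta,c)$ *is $c$-competitive.*

**Proof.** All machines are busy until $t_0$, so $\sum_j q_j=mt_0$. A job completed in Step (i) has $p_j=q_j$, and a job rejected in Step (i) has $r_j=0$. Hence
$$u(s)=\sum_{j:\;p_j-q_j>s}r_j ,$$
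and we use this formula for all $s\ge0$. The function $u$ is non-increasing and right-continuous. The function $h$ is continuous and, since $\gamma<1\le\beta$, strictly increasing. Moreover $h(s)\ge s$. As $c>1$, there is a least $s^*\ge0$ satisfying (3).

First we bound the on-line cost. The makespan is at most $t_0+s^*$. Splitting the penalty of each rejected job as $w_j=q_j/(\beta m)+r_j$ shows that the total penalty is at most $t_0/\beta+u(s^*)$. Thus
$$Z^{ON}\le K+s^*+u(s^*)\le c\,h(s^*),$$
and it suffices to prove $h(s^*)\le Z^{OPT}$.

Next we bound the optimum. Let $\sigma$ be the maximum of $p_j-q_j$ over $j\in A^{OPT}$, with $\sigma=0$ if $A^{OPT}$ is empty. By (2), $C^{OPT}\ge\sigma$ and $mC^{OPT}\ge\sigma+\sum_{j\in A^{OPT}}q_j$. Therefore
$$\frac1m\sum_{j\in R^{OPT}}q_j\ \ge\ \Big(t_0+\frac\sigma m-C^{OPT}\Big)^+ .$$
Every job with $p_j-q_j>\sigma$ belongs to $R^{OPT}$. Splitting the penalties as before, we get
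$$Z^{OPT}\ge C^{OPT}+\frac1\beta\Big(t_0+\frac\sigma m-C^{OPT}\Big)^++u(\sigma).$$
Since $\beta\ge1$, the right-hand side does not increase when $C^{OPT}$ is lowered to $\sigma$. This gives
$$Z^{OPT}\ge h(\sigma)+u(\sigma). \tag{7}$$

If $s^*\le\sigma$, we are done by (7). Suppose that $s^*>\sigma$. Then (3) fails at $\sigma$, that is,
$$u(\sigma)>(a+1)h(\sigma)-K-\sigma. \tag{8}$$

Consider the function $f(s)=(a^2+a-1)h(s)-(a-1)s$. It is linear on $[0,t_0/\gamma]$ and equals $a^2s$ afterwards. The two conditions in (4) give
$$f(0)=(a^2+a-1)\frac{t_0}\beta\ge a(1+\beta)\frac{t_0}\beta=aK,\qquad f\Big(\frac{t_0}\gamma\Big)=\frac{a^2t_0}\gamma\ge aK .$$
Hence $f(\sigma)\ge aK$. Using (8) and $a>1$, we obtain
$$a\,h(\sigma)+(a-1)u(\sigma)\ \ge\ f(\sigma)-(a-1)K\ \ge\ K. \tag{9}$$

Let $s'\ge\sigma$ be the point with $h(s')=h(\sigma)+u(\sigma)$. Then $s'\le h(s')$ and $u(s')\le u(\sigma)$, so by (9)
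$$K+s'+u(s')\le K+h(\sigma)+2u(\sigma)\le(a+1)\big(h(\sigma)+u(\sigma)\big)=c\,h(s').$$
Thus $s'$ satisfies (3), and $s^*\le s'$. By (7), $h(s^*)\le h(s')\le Z^{OPT}$. □

With the parameters chosen above, we obtain the algorithmic half of our main result.

**Theorem 2** *For $m\ge3$, the list algorithm* **TS**$(\beta_m,c_m)$ *is $c_m$-competitive, and $c_m<1+2\cos(\pi/7)$.*

### 3.2 One or two machines, and hidden penalties

The second algorithm divides the elapsing time equally among the running jobs and quotes each job a price proportional to its share. An algorithm that sees the penalties can of course simulate it.

**Algorithm ES($\beta$)** (EQUAL-SHARES)

Use list scheduling. Each job starts with price $0$. While $d$ jobs are running, raise the price of each of them at rate $1/(\beta d)$.

**Theorem 3** *For every $m$, the price algorithm* **ES**$(2-\frac1m)$ *is $(3-\frac1m)$-competitive.*

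**Proof.** Let $\beta=2-\frac1m=1+\gamma$, and let $y_j$ be the integral of $1/d$ over the time during which $j$ runs. The makespan is $\sum_jy_j$. We have $y_j\le\beta w_j$, with equality if $j$ withdraws. Hence
$$Z^{ON}\le\Big(1+\frac1\beta\Big)\sum_{j\in J}y_j\le\Big(1+\frac1\beta\Big)\sum_{j\in A^{OPT}}y_j+(1+\beta)W(R^{OPT}). \tag{10}$$

When $i$ of the $d$ running jobs belong to $A^{OPT}$, their shares grow at total rate $i/d$. This equals $i/m$ unless $1\le i\le d<m$, in which case it is at most $1\le i/m+\gamma$. Once a machine stays idle, no further job is started, so the exceptional case lasts for time at most $T^{OPT}$. Consequently
$$\sum_{j\in A^{OPT}}y_j\le M(A^{OPT})+\gamma T^{OPT}\le\beta\,C^{OPT}.$$
Substituting this in (10) gives $Z^{ON}\le(1+\beta)Z^{OPT}$. □

We put $c_1=2$ and $c_2=5/2$, the ratios that Theorem 3 gives for one and two machines.

## 4 Lower bounds

All lower bounds in this section begin with the same sequence of cheap jobs, which we describe first. We then treat visible and hidden penalties in turn.

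### 4.1 The opening sequence

Fix $m$, an algorithm with window $k$, and $\varepsilon\in(0,1)$. We say that the adversary *forces* $\rho$ if it can complete the instance so that $Z^{ON}/Z^{OPT}\ge\rho/(1+12\varepsilon)$. For this it suffices that
$$Z^{ON}\ge\rho B\quad\text{and}\quad Z^{OPT}\le B+4\varepsilon\quad\text{for some }B\ge1/3. \tag{11}$$
If the adversary forces $\rho$ for every $\varepsilon$, then the competitive ratio is at least $\rho$.

We use $H$ for a very large length or penalty, whose value is chosen last. Our bounds on the optimum do not depend on $H$. We may therefore assume that the algorithm never completes a job of length $H$ and never pays a penalty $H$.

The list begins with $N$ *small jobs* of penalty $1/N$, where $N$ is large in terms of $m$, $k$ and $\varepsilon$. The adversary lets none of them complete. Let $b$ be the time at which the window first reaches past the small jobs. At that moment fewer than $k$ of them remain, and these get length $H$. Every other small job $j$ has been rejected after receiving some amount $q_j$ of processing, and gets length $q_j+1/N^2$. These lengths are consistent with what the algorithm has seen, and $\sum_jq_j\le mb$. The algorithm pays a total penalty of $1$ for the small jobs, and it cannot work on any later job before time $b$.

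If the window has not passed the small jobs by time $3$, we give all of them length $H$ and end the list. Then $Z^{ON}\ge3$ and $Z^{OPT}\le1$. All lower bounds in Theorems 6 and 8 are at most $3$, so we assume $b\le3$.

**Lemma 4** *Let $x\in[0,1]$, $0\le\ell\le m$ and $s\ge0$. For the small jobs together with $\ell$ further jobs of length $s$, there is a solution that accepts these $\ell$ jobs and costs at most*
$$1-x+\max\Big\{s,\ xb+\frac{\ell s}m\Big\}+3\varepsilon .$$

**Proof.** Reject the small jobs of length $H$ and those with $q_j>\varepsilon/2$. There are at most $k+6m/\varepsilon$ of them. For large $N$ we have $1/N\le\varepsilon/2$, and the number $N'$ of remaining small jobs is at least $(1-\varepsilon/2)N$.

Accept the $\lfloor xN'\rfloor$ shortest of the remaining small jobs and reject the rest. The total penalty is at most $1-x+\varepsilon$. The accepted small jobs have length at most $\varepsilon$ each and total load at most $xb+\varepsilon$. Put the $\ell$ further jobs on separate machines and add the accepted small jobs by list scheduling. The makespan is at most $s$, or else it exceeds the total load by at most $\varepsilon$. □

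Put
$$\mu=\min(1,b),\qquad\nu=\max(1,b),$$
so that $\mu+\nu=1+b$. By Lemma 4 with $\ell=s=0$ and $x\in\{0,1\}$, the small jobs alone can be handled at cost at most $\mu+3\varepsilon$. If $b<1/3$, ending the list thus forces $3$. From now on we assume $1/3\le b\le3$. Every value $B$ to which we apply (11) will be at least $\mu\ge1/3$.

### 4.2 Visible penalties

Here one more job suffices. The first part of the next lemma punishes an algorithm that was impatient with the small jobs. In the second part, the penalty of the last job is chosen so that neither early nor late rejection is good.

**Lemma 5** *Let $m\ge2$. The adversary forces*

*(a) the ratio $1+\gamma(1+1/b)$, and*

*(b) the ratio $\min\{(\nu+z)/\mu,\ 2+\nu/z\}$, for any $z\ge b/\gamma$.*

**Proof.** (a) The last job has penalty $H$ and length $s=b/\gamma$, so $Z^{ON}\ge1+b+s$. Since $b+s/m=s$, Lemma 4 with $x=1$ gives $Z^{OPT}\le s+3\varepsilon$. Finally, $(1+b+s)/s=1+\gamma(1+1/b)$.

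(b) The last job has penalty $z-\mu>0$, and the adversary does not let it complete.

Suppose that it is not rejected before time $b+z$, and give it length $H$. Then
$$Z^{ON}\ge1+(b+z)+(z-\mu)=\nu+2z .$$
Rejecting the last job shows $Z^{OPT}\le\mu+3\varepsilon+(z-\mu)=z+3\varepsilon$. This forces $2+\nu/z$.

Otherwise the job is rejected at a time $b+\lambda z$ with $0\le\lambda<1$. Give it length $\lambda z+\varepsilon$. Then
$$Z^{ON}\ge1+(b+\lambda z)+(z-\mu)=(1-\lambda)(\nu+z)+\lambda(\nu+2z). \tag{12}$$
We claim that
$$Z^{OPT}\le(1-\lambda)\mu+\lambda z+4\varepsilon. \tag{13}$$
To see this, apply Lemma 4 and note that $z\ge b/\gamma$ means $b+z/m\le z$. If $b\ge1$, take $x=\lambda$ and use $\lambda b+\lambda z/m\le\lambda z$. If $b<1$, take $x=1$ and use
$$b+\lambda z/m=(1-\lambda)b+\lambda(b+z/m)\le(1-\lambda)\mu+\lambda z .$$
In both cases the additional length $\varepsilon$ costs at most $\varepsilon$, and (13) follows. Comparing (12) and (13) term by term proves (b). □

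**Theorem 6** *For every $m$ and every fixed $k$, no deterministic algorithm with window $k$ has a competitive ratio smaller than $c_m$.*

**Proof.** For $m=1$ we end the list after the small jobs. This forces $(1+b)/\mu\ge2$.

For $m=2$ we use Lemma 5(b) with $z=2b$. Since $\mu\le b\le\nu$, we have $(\nu+z)/\mu\ge3$ and $2+\nu/z\ge5/2$.

Now let $m\ge3$, $a=a_m$ and $\beta=\beta_m=a-1/a\ge1$. We distinguish three cases.

(1) $b\ge\beta$. Then $\mu=1$ and $\nu=b$. We use Lemma 5(b) with $z=\max\{1+1/a,\ b/\gamma\}$. The first term of the minimum is $b+z\ge\beta+1+1/a=1+a$. For the second term, (6) gives
$$\frac\nu z=\min\Big\{\frac b{1+1/a},\ \gamma\Big\}\ge\min\{a-1,\ \gamma\}=a-1 .$$
Both terms are therefore at least $c_m$.

(2) $b<\beta$ and $m\ge6$. By Lemma 5(a) the adversary forces $1+\gamma(1+1/\beta)$. This equals $c_m$, since (5) holds with equality.

(3) $b<\beta$ and $m\in\{3,4,5\}$. Here $\beta=1$, so $\mu=b<1$ and $\nu=1$. As $1/\gamma\le3/2<\phi$, we may use Lemma 5(b) with $z=\phi b$. The two terms are $1/b+\phi$ and $2+1/(\phi b)$. Both are at least $1+\phi=2+1/\phi$. □

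Together with Theorems 2 and 3, this yields the main result.

**Corollary 7** *For every $m$, the optimal competitive ratio of deterministic list algorithms is $c_m$. The same holds for deterministic algorithms with any fixed window $k\ge m$. The smallest ratio attainable for all $m$ is $1+2\cos(\pi/7)$.*

### 4.3 Hidden penalties

Against a price algorithm we end the list with several jobs. One of them may have a huge penalty, and the algorithm finds this out only after all the others have left.

**Theorem 8** *Let $1\le\ell<m$. No deterministic price algorithm with a fixed window has a competitive ratio smaller than $3-\ell/m-1/\ell$.*

**Proof.** Let $s=bm/(m-\ell)$, so that $b+\ell s/m=s$, and let $v=s-\mu>0$. The small jobs are followed by $\ell$ jobs of length $H$ and penalty $v/\ell$.

Suppose that one of these jobs does not leave before time $b+s$. Then $Z^{ON}\ge1+b+s+v=\nu+2s$. Rejecting all $\ell$ of them shows $Z^{OPT}\le\mu+v+3\varepsilon=s+3\varepsilon$.

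Otherwise all of them leave before time $b+s$. We modify the instance. All $\ell$ jobs get length $s$, and the one that left last gets penalty $H$. If the last ones left in a single step, we choose any one of them. None of the $\ell$ jobs can complete before time $b+s$, and the algorithm does not see penalties. It therefore behaves as before up to that step, and the other $\ell-1$ jobs are again rejected. It has to complete the job of penalty $H$, so
$$Z^{ON}\ge1+b+s+v-\frac v\ell\ \ge\ \nu+2s-\frac s\ell .$$
Lemma 4 with $x=1$ gives $Z^{OPT}\le s+3\varepsilon$.

In both cases the adversary forces $2+\nu/s-1/\ell$. It remains to note that $\nu/s\ge b/s=1-\ell/m$. □

We take $\ell=\lceil\sqrt m\,\rceil$ and compare with Theorem 3.

**Corollary 9** *For $m\ge3$, the optimal competitive ratio of deterministic price algorithms in the list model lies between $3-\frac2{\sqrt m}-\frac1m$ and $3-\frac1m$. The smallest ratio attainable for all $m$ is $3$.*

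## 5 Penalties known in advance

In this section the scheduler sees all jobs and their penalties at time $0$, while the processing times remain unknown. We allow preemption in the usual form of processor sharing [9]. At each moment job $j$ runs at a rate $x_j\in[0,1]$, subject to $\sum_jx_j\le m$. A job is *present* if it has not left, and jobs that have left have rate $0$.

The algorithm shares the machines in proportion to the penalties. This prevents the situation of Section 4, in which an expensive job is held up by cheap ones.

**Algorithm PS** (PROPORTIONAL-SHARES)

(i) If at most $m$ jobs are present, run each at rate $1$. Otherwise run each present job $j$ at rate $x_j=\min\{1,\theta w_j\}$, with $\theta$ chosen so that the rates sum to $m$.

(ii) Reject job $j$ when it has received $mw_j$ units of processing.

(iii) Let $F(t)$ be the total load of the jobs completed by time $t$. Let $V(t)$ be the total penalty of all other jobs, including those already rejected. As soon as $t\ge2F(t)+V(t)$, reject all present jobs.

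The first case of Step (i) also has the form $x_j=\min\{1,\theta w_j\}$, with $\theta$ large. The rates change only when a job leaves.

**Theorem 10** *With all penalties known in advance and processor sharing,* **PS** *is $2$-competitive for every $m$, and no deterministic algorithm has a smaller ratio.*

**Proof.** The lower bound is that of ski rental. Take one job of penalty $1$ and do not let it complete. A competitive algorithm must reject it at some time $\tau$. If its length is $\tau+\varepsilon$, the ratio is $(\tau+1)/\min\{\tau+\varepsilon,1\}$, whose supremum over $\varepsilon>0$ is at least $2$.

For the upper bound, let $t>0$ be the makespan of **PS**, so that $Z^{ON}=t+V(t)$. Let $q_j$ be the total processing received by job $j$. We have $q_j\le\min\{p_j,mw_j\}$, and we call $j$ *saturated* if $q_j=mw_j$. By (2),
$$Z^{OPT}\ \ge\ \sum_{j\in A^{OPT}}\frac{q_j}m+W(R^{OPT})\ \ge\ \sum_{j\in J}\frac{q_j}m. \tag{14}$$

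If $t<2F(t)+V(t)$, then Step (iii) was never applied and all rejected jobs are saturated. The last sum in (14) then equals $F(t)+V(t)$, which is at least $Z^{ON}/2$. So we may assume that $t\ge2F(t)+V(t)$.

Let $U$ be the set of jobs not completed strictly before time $t$, and let $F=M(J-U)$. Then $F\le F(t)$ and $V(t)\le W(U)$. Our assumption gives $V(t)\le t-2F$. Since Step (iii) did not apply just before $t$, we also have $t\le2F+W(U)$. Hence
$$Z^{ON}\le2\min\{\,t-F,\ F+W(U)\,\}. \tag{15}$$

If every job of $U\cap A^{OPT}$ is saturated, then the middle expression of (14) is at least $F+W(U)$, and we are done. Otherwise let $j$ be an unsaturated job of $U\cap A^{OPT}$ with the largest penalty. It is present throughout $[0,t)$. We show that $Z^{OPT}\ge t-F$, which by (15) finishes the proof.

Split $U$ into $G=\{i\in U\mid w_i>w_j\}$ and $S=U-G$. For $i\in G$ we have $x_i/w_i\le x_j/w_j$ at all times, so $i$ is unsaturated as well. By the choice of $j$, this implies $G\subseteq R^{OPT}$. Therefore
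$$Z^{OPT}\ge q_j+W(G). \tag{16}$$
We distinguish two cases.

(1) $W(S)\le mw_j$. Whenever $x_j<1$, the rates sum to $m$, and $\sum_{i\in S}x_i\le\theta W(S)\le m\theta w_j=mx_j$. Thus
$$1\le x_j+\frac1m\sum_{i\notin S}x_i ,$$
and this also holds when $x_j=1$. Integrating over $[0,t)$ gives
$$t\le q_j+F+\sum_{i\in G}\frac{q_i}m\le q_j+F+W(G).$$
By (16), $t\le F+Z^{OPT}$.

(2) $W(S)>mw_j$. We claim that $x_j<1$ throughout $[0,t)$. Suppose that $\tau<t$ is the first time with $x_j=1$. Before $\tau$, each $i\in S$ has $x_i/w_i\le\theta=x_j/w_j$, so it has not reached the limit of Step (ii). As $S\subseteq U$, all jobs of $S$ are present at $\tau$. At that time $\theta\ge1/w_j$, so $x_i\ge w_i/w_j$ for all $i\in S$. These rates sum to at least $W(S)/w_j>m$, a contradiction.

It follows that the rates sum to $m$ throughout $[0,t)$. By (14), $t=\sum_iq_i/m\le Z^{OPT}$. □

## 6 Open problems

Our lower bounds rely on the adversary's ability to predict when a job will be given up, and they do not apply to randomized algorithms. The optimal randomized ratio in the list model remains to be found. For deterministic price algorithms, Theorems 3 and 6 give the exact ratio for $m\le2$, but a gap remains for each fixed $m\ge3$.

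Theorem 6 shows that preemption is of no use within a bounded window. We do not know the value of the opposite combination, in which all penalties are known and jobs may be started in any order but not preempted. The optimal deterministic ratio there lies between $2$ and $c_m$.
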